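\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Weak Non-Reality and Single-Parameter Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ non-Hermitian matrices formed from a real Ginibre matrix by adding a bounded real matrix and an imaginary part of norm $O(N^{-1/2})$, both independent of it and otherwise arbitrary. Near a real point of the bulk, we prove that the limiting law of the whole local eigenvalue process depends on the ensemble through one explicit parameter. Different values of the parameter give different laws, and the value zero gives the real Ginibre process. The joint law of the local spectra under finitely many perturbations of norm $O(N^{-1/2})$, independent of the Ginibre part, is universal too. The results apply to multiparametric Gaussian ensembles with covariance of order $1/N$ in the real part and $O(1/N^2)$ in the imaginary part.
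\end{abstract}

\maketitle

Non-Hermitian random matrices serve as models for open quantum systems, neural networks and population dynamics. When the matrix is real, its spectrum has a special structure near the real axis: some eigenvalues lie exactly on the axis, and the others are repelled from it. A very small imaginary part changes this structure. Since the means, variances and correlations of the entries vary from one system to another, it is natural to ask how much of this information survives in the local statistics.

Shukla \cite{sh} proposed that for Gaussian non-Hermitian ensembles it survives only through a single complexity parameter. The proposal rests on a formal evolution equation for the eigenvalue density, derived separately for real and for complex matrices, and has been examined numerically \cite{num}. The calculation of the correlations, including those between spectra at different parameter values, was left open in \cite{sh}.

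Much has since been proved about the pure symmetry classes. Ginibre statistics hold in the bulk for complex matrices with independent, identically distributed entries \cite{tv,mo} and, under suitable assumptions, for deformed complex Ginibre matrices \cite{def}. For real matrices, Osman \cite{os} proved universality on and off the real axis, both for such entries and for matrices that satisfy certain resolvent estimates and have a small Gaussian component; see also \cite{dy}. The one-parameter family of weakly non-Hermitian statistics is also known to be universal \cite{weak}. Less is known between the real and the complex class. For the homogeneous interpolation between the two Ginibre ensembles, studied numerically in \cite{ssk}, Fyodorov \cite{fy} identified the regime of weak non-reality and computed its mean density. Correlations between different parameter values have been obtained for complex matrices, on mesoscopic scales \cite{bch} and for two points on the microscopic scale \cite{fl}.

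Here we prove single-parameter universality in the weakly non-real regime. We assume that the real part contains a real Ginibre component of fixed strength, that the rest of it is bounded, that the imaginary part has norm $O(N^{-1/2})$, and that the point of observation is real and in the bulk. We obtain the full limiting point process and an explicit parameter that classifies it. We also obtain the joint law of any finite number of nearby spectra. To our knowledge, neither the universality in this regime nor that of the parametric correlations at the real axis has been proved before. The evolution equation of \cite{sh} is not used, and our parameter differs from the one proposed there.

Let $G$ be an $N\times N$ matrix of independent real centered Gaussian entries of variance $1/N$. Our ensemble is
\begin{equation}
H=A_0+G+iN^{-1/2}V, \label{H}
\end{equation}
where $A_0$ and $V$ are real matrices, deterministic or random, jointly independent of $G$. We write $\langle X\rangle=N^{-1}\Tr X$, and $\|\cdot\|$, $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. ``With high probability'' (w.h.p.) means with probability tending to one. Fix $z_0\in\mathbb R$, put $A=A_0-z_0$, and assume that, for some constants $c_0,C_0>0$, w.h.p.
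\begin{equation}
\|A\|\le C_0,\qquad \|V\|\le C_0,\qquad
\langle (A^\top A+c_0^2)^{-1}\rangle\ge1. \label{hyp}
\end{equation}
The last inequality is the usual bulk condition. It gives a unique $\eta\in[c_0,1]$ with $\langle(A^\top A+\eta^2)^{-1}\rangle=1$. Put $R=(AA^\top+\eta^2)^{-1}$ and $\tilde R=(A^\top A+\eta^2)^{-1}$, and define a scalar product on real matrices by
\begin{equation}
\Gamma(V,V')=\eta^2\langle RV\tilde RV'^\top\rangle
+\frac{\langle VA^\top R^2\rangle\langle V'A^\top R^2\rangle}{\langle R^2\rangle}.
\label{Gam}
\end{equation}
By eq.(\ref{hyp}), $\Gamma(V,V)$ is comparable to $\langle VV^\top\rangle$. The unfolding factor, the drift and the parameter of the ensemble are
\begin{equation}
\sigma=\Gamma(I,I)^{1/2},\qquad d=\Gamma(I,V)/\sigma^2,\qquad
\Lambda_N=\Gamma(V-dI,V-dI). \label{Lam}
\end{equation}

The limit is built from the small singular values $s_1(G)<s_2(G)<\cdots$ of $G$. By Theorem 1 of \cite{rr}, any fixed number of the variables $Ns_k(G)$ converge jointly in law to the first points of a random sequence $0<b_1<b_2<\cdots$. Let $g_1,\dots,g_m$ be infinite arrays of independent real standard Gaussian variables, independent of $b$. For $\zeta\in\mathbb C^m$ set
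\begin{equation}
{\cal F}_m(\zeta)=\lim_{p\to\infty}
\det\Big[\delta_{kl}+b_k^{-1}\sum_{a=1}^m\zeta_a\,(g_a)_{kl}\Big]_{k,l\le p}.
\label{F}
\end{equation}
We show below that the limit exists in probability, uniformly on compact sets. Determinant fields built on the hard edge appear in Vianna's work on ratios of random matrices \cite{vi}, and we claim no novelty for a representation of this kind. Let $\Xi_\Lambda$ be the point process of the zeros of $\lambda\mapsto{\cal F}_2(\lambda,i\sqrt\Lambda)$. Zeros are counted with multiplicity, and point processes carry the vague topology.

\medskip\noindent{\bf Theorem 1.} {\it Assume eq.(\ref{hyp}), and suppose that $\Lambda_N$ converges in probability to a constant $\Lambda$. If $z_j$ are the eigenvalues of $H$, then the points $\sigma\big(\sqrt N(z_j-z_0)-id\big)$ converge in law to $\Xi_\Lambda$. The process $\Xi_0$ is the real Ginibre process. For $\Lambda>0$ the mean density of $\Xi_\Lambda$ at $x+iy$ is
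\begin{equation}
\rho_\Lambda(y)=\frac1\pi+\frac1{2\sqrt{2\pi}}\frac{\partial}{\partial y}
\Big[\frac yr\,e^{2r^2}\erfc(\sqrt2\,r)\Big],\qquad r=\sqrt{y^2+\Lambda}.
\label{rho}
\end{equation}
The laws of $\Xi_\Lambda$ and $\Xi_{\Lambda'}$ agree only if $\Lambda=\Lambda'$.}

\medskip For the homogeneous ensemble, the calculation of the mean density in this regime is due to \cite{fy}. Theorem 1 will follow from a statement with any number of parameters.

\medskip\noindent{\bf Theorem 2.} {\it Let $A,V_1,\dots,V_m$ be real and jointly independent of $G$, with $m$ fixed, and assume eq.(\ref{hyp}) for each $V=V_a$. Suppose that $\Gamma(V_a,V_b)\to\omega_a\cdot\omega_b$ in probability, for fixed vectors $\omega_a\in\mathbb R^m$. Put
\[
F_N(\zeta)=\det\big(A+G+N^{-1/2}V(\zeta)\big),\qquad V(\zeta)=\sum_a\zeta_aV_a .
\]
There are random holomorphic functions $\Phi_N$ on the ball $|\zeta|<\log N$ of $\mathbb C^m$ such that w.h.p.\ $F_N/\Phi_N$ is holomorphic and has no zeros there, and $\Phi_N(\zeta)$ converges in law to ${\cal F}_m(\sum_a\zeta_a\omega_a)$, uniformly on compact sets. The zeros of $F_N$ on finitely many fixed complex lines converge jointly in law to those of this limit.}

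\medskip Besides \cite{rr}, we use three published results. The first is Szarek's bound \cite{sz}: for all $\alpha>0$ and $k\le N$,
\begin{equation}
\Prob\big(Ns_k(G)<\alpha k\big)\le(C\alpha)^{k^2}, \label{sz}
\end{equation}
with $C$ absolute. It passes to the limit points $b_k$. The second is the continuous form of Holley's inequality \cite{kr}. If two probability densities on $\mathbb R^K$ satisfy $f(x)f'(x')\le f(x\wedge x')f'(x\vee x')$ for all $x,x'$, with coordinatewise minimum and maximum, then $f'$ stochastically dominates $f$. The third is that the eigenvalues of $\sqrt NG$ converge to the real Ginibre process \cite{bs}, whose mean density is
\begin{equation}
\rho_0(y)=(2\pi)^{-1/2}\delta(y)+(2/\pi)^{1/2}|y|\,e^{2y^2}\erfc(\sqrt2\,|y|).
\label{rho0}
\end{equation}

The plan is to reduce $F_N$ to a determinant on the smallest singular directions of $M=A+G$, and to show that this small block is almost invariant under left and right rotations. By conditioning, and passing to almost surely convergent subsequences, we may take $A$ and the $V_a$ deterministic. The constants $c,C$ below depend only on $c_0,C_0,m$.

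We first need the regularized determinant of $M$. In this step $A$ may be any bounded {\it complex} matrix. Define
\begin{align*}
\psi_\epsilon(A)&=\log\det\big((A+G)^*(A+G)+\epsilon^2\big),\\
L_\epsilon(A)&=\max_{y\ge0}\big[\langle\log(A^*A+y^2)\rangle-(y-\epsilon)^2\big].
\end{align*}
For $N^{-1}\le\epsilon\le1$ we have $|L_\epsilon(A)|\le C$, and we claim that
\begin{equation}
\E\,e^{\pm\psi_\epsilon(A)}\le N^Ce^{\pm NL_\epsilon(A)}. \label{mom}
\end{equation}
Moments of determinants are used to a related end in \cite{hs}.

For the upper sign, expand $e^{\psi_\epsilon}$ in squared minors of $A+G$ by the Cauchy--Binet formula, and expand these minors in minors of $G$. Distinct minors of $G$ are orthogonal, and one of order $j$ has second moment $j!N^{-j}$. Let $e_n$ denote the $n$th elementary symmetric function of the eigenvalues. We obtain the known duality
\begin{align*}
\E\,e^{\psi_\epsilon}&=\sum_n e_n(A^*A)\sum_j\binom{N-n}{j}^2\frac{j!}{N^j}\,\epsilon^{2(N-n-j)}\\
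&=\frac N\pi\int_{\mathbb C} e^{-N|q|^2}\det\big(A^*A+|\epsilon+q|^2\big)\,\dd^2q .
\end{align*}
Since $|q|\ge\big||\epsilon+q|-\epsilon\big|$, the integrand is at most $e^{NL_\epsilon}$. The region outside a large fixed disc is negligible, which proves the bound.

For the lower sign, write $A=A_1+iA_2$ with $A_1,A_2$ real. Identify $\mathbb C^N$ with the real $N\times2$ matrices, so that multiplication by $i$ becomes right multiplication by a rotation $J$ through a right angle. Then
\[
e^{-\psi_\epsilon}=\pi^{-N}\int\exp\big(-\|(A_1+G)v+A_2vJ\|_2^2-\epsilon^2\|v\|_2^2\big)\,\dd v .
\]
The rows of $Gv$ are independent, with covariance $v^\top v/N$. With $T=(1+2v^\top v/N)^{1/2}$ this gives
\[
\E\,e^{-\psi_\epsilon}=\pi^{-N}\int(\det T)^{-N}
\exp\big(-\|(A_1v+A_2vJ)T^{-1}\|_2^2-\epsilon^2\|v\|_2^2\big)\,\dd v .
\]
The region $\|v\|_2>N^3$ contributes at most $e^{-N^3}$. On the rest, $1\le T\le N^3$, and we substitute $\xi=vT^{-1}$. This map is injective, and $\|\xi\|_2^2\le N$. In polar coordinates $\dd v$ is proportional to $(\det S)^{(N-3)/2}\dd S$, with $S=v^\top v$. The map $S\mapsto ST^{-2}$ has Jacobian $(\det T)^{-6}$, so $\dd v=(\det T)^{N+3}\dd\xi$. The inequality $\epsilon^2t^2+y^2t^{-2}\ge2\epsilon y$, applied to both eigenvalues $t$ of $T$, gives
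\[
\epsilon^2\|v\|_2^2\ge y^2\|\xi\|_2^2-N(y-\epsilon)^2 .
\]
The other term in the exponent is $\|{\cal A}_T\xi\|_2^2$, where ${\cal A}_T\xi=A_1\xi+A_2\xi TJT^{-1}$. Replacing $T$ by the nearest point of an $N^{-10}$-net of $\{1\le T\le N^3\}$ changes this term by $O(1)$. We sum over the $N^C$ points of the net and integrate over all $\xi$. For any $y>0$,
\[
\E\,e^{-\psi_\epsilon}\le e^{-N^3}+N^Ce^{N(y-\epsilon)^2}
\sup_T\det({\cal A}_T^\top{\cal A}_T+y^2)^{-1/2}.
\]
Plane rotations commute with $J$, so we may take $T$ diagonal. Then, for some real $\tau$,
\[
{\cal A}_T=\begin{pmatrix}A_1&-e^\tau A_2\\ e^{-\tau}A_2&A_1\end{pmatrix}.
\]
Each minor of this matrix is a constant times a power of $e^\tau$. By the Cauchy--Binet formula, $\det({\cal A}_T^\top{\cal A}_T+y^2)$ is therefore convex in $\tau$. It is also even, as conjugation by $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ shows. Its minimum is thus its value $\det(A^*A+y^2)^2$ at $\tau=0$. Taking for $y$ the maximizer in $L_\epsilon$ completes the proof of eq.(\ref{mom}). By Markov's inequality,
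\begin{equation}
\Prob\big(|\psi_\epsilon(A)-NL_\epsilon(A)|>\log^2N\big)\le N^Ce^{-\log^2N}.
\label{conc}
\end{equation}

We return to a real $A$ satisfying eq.(\ref{hyp}). The expression maximized in $L_\epsilon$ is strictly concave in $y^2$. For $\epsilon=0$ its maximum is at $y^2=\eta^2$, where its second derivative is $-\langle R^2\rangle\le-1$. By the implicit function theorem, $L_\epsilon(A+\zeta V)$ is smooth for small $\epsilon$ and small complex $\zeta$, with bounds uniform in $N$. Differentiation gives
\begin{equation}
L_\epsilon(A)=L_0+2\eta\epsilon+O(\epsilon^2),\qquad
\partial_\zeta\partial_{\bar\zeta}L_\epsilon(A+\zeta V)\big|_{\zeta=0}=\Gamma(V,V)+O(\epsilon),
\label{Lder}
\end{equation}
where $L_0=L_0(A)$. The first term of eq.(\ref{Gam}) is the derivative at fixed $y$, because $1-A^\top RA=\eta^2\tilde R$. The second comes from the displacement of the maximizer.

These estimates determine the distribution of the singular values $s_1<\dots<s_N$ of $M$ near zero. Apply eq.(\ref{conc}) at the multiples of $1/N$ and use that $\psi_\epsilon$ increases with $\epsilon$. W.h.p., for all $N^{-1}\le\epsilon\le1$,
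\begin{equation}
\psi_\epsilon(A)=NL_0+2\eta N\epsilon+O(N\epsilon^2+\log^2N). \label{psi}
\end{equation}
Let $n(\epsilon)$ be the number of $s_k\le\epsilon$, and put $\epsilon_0=N^{-19/20}$. Then eq.(\ref{psi}) implies, uniformly in $\epsilon$,
\begin{equation}
n(\epsilon)\le CN\epsilon\quad(\epsilon\ge\epsilon_0),\qquad
n(\epsilon)=(1+o(1))\frac{2\eta N\epsilon}{\pi}\quad(\epsilon_0\le\epsilon\le N^{-1/3}).
\label{count}
\end{equation}
The first bound follows from $\psi_{2\epsilon}-\psi_\epsilon\ge n(\epsilon)\log(5/2)$. For the second, take any sequence $\epsilon=\epsilon_N$ in the stated range, and let $\mu_N=(\eta N\epsilon)^{-1}\sum_k\delta_{s_k/\epsilon}$. These measures give mass $O(t)$ to $[0,t]$ for $t\ge1$. By eq.(\ref{psi}), each vague limit point $\mu$ satisfies
\[
\int\log\frac{t^2+a^2}{t^2+1}\,\dd\mu(t)=2(a-1),\qquad a\ge1 .
\]
Hence $\int(t^2+a^2)^{-1}\dd\mu=1/a$. Uniqueness of the Stieltjes transform gives $\dd\mu=2\,\dd t/\pi$ on $[0,\infty)$, as required.

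We next bound the matrix elements of a perturbation between singular vectors. Let $P_\epsilon$ and $\tilde P_\epsilon$ project on the left and the right singular vectors of $M$ with $s_k\le\epsilon$. For each real deterministic $V$ with $\|V\|\le C$, we claim that w.h.p.
\begin{equation}
\|P_\epsilon V\tilde P_\epsilon\|\le C\sqrt\epsilon\qquad\text{for all }\epsilon\ge\epsilon_0.
\label{norm}
\end{equation}
This is an operator-norm counterpart of the entrywise thermalization bound of \cite{cehs}. The claim is trivial for $\epsilon\ge c$. Fix $\epsilon\in[\epsilon_0,c]$ and $\delta>0$. Given $M$, let ${\sf P}$ be the law of independent centered Gaussian vectors $u,v\in\mathbb R^N$ with covariances $(MM^\top+\epsilon^2)^{-1}$ and $(M^\top M+\epsilon^2)^{-1}$. Define
\[
{\cal E}=\big\{|u|^2,|v|^2\ge N/\epsilon,\ \ |u^\top Vv|\ge\delta|u||v|\big\},
\]
\[
Z=e^{-\psi_\epsilon}{\sf P}({\cal E})
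=\int_{\cal E}e^{-\frac12(|M^\top u|^2+|Mv|^2+\epsilon^2|u|^2+\epsilon^2|v|^2)}\frac{\dd u\,\dd v}{(2\pi)^N}.
\]
We show that a failure of eq.(\ref{norm}) makes $Z$ much larger than its mean.

Suppose that eq.(\ref{psi}) holds, and that $u_*^\top Vv_*\ge3\delta$ for unit vectors $u_*,v_*$ in the ranges of $P_\epsilon,\tilde P_\epsilon$. By eq.(\ref{count}), both covariances have trace at most $CN/\epsilon$. Put $\tau^2=C_1N/\epsilon$, with $C_1\ge4$ large. Then $|u|,|v|\le\tau/2$ with ${\sf P}$-probability at least $1/2$. Moreover
\[
\sum_{\alpha,\alpha'=\pm1}\alpha\alpha'\,(u+\alpha\tau u_*)^\top V(v+\alpha'\tau v_*)=4\tau^2u_*^\top Vv_* .
\]
So when $|u|,|v|\le\tau/2$, one of these four shifted pairs lies in ${\cal E}$. One of the four translates of ${\sf P}$ therefore gives ${\cal E}$ probability at least $1/8$. The density of this translate with respect to ${\sf P}$ has second moment at most $e^{4\epsilon^2\tau^2}$. The Cauchy--Schwarz inequality gives ${\sf P}({\cal E})\ge e^{-4C_1N\epsilon}/64$, and so
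\begin{equation}
Z\ge e^{-NL_0-CN\epsilon}. \label{Zlow}
\end{equation}

To bound the mean of $Z$, write $u=\sqrt{Nr'}\,\hat u$ and $v=\sqrt{Nr}\,\hat v$ with unit vectors $\hat u,\hat v$. Then $(2\pi)^{-N/2}\dd v=c_Nr^{N/2-1}\dd r\,\dd\hat v$ for a constant $c_N$. Put $w=\hat u^\top A\hat v$. The Gaussian variables $\hat u^\top G\hat v$, $(1-\hat u\hat u^\top)G\hat v$ and $(1-\hat v\hat v^\top)G^\top\hat u$ are independent. We integrate over them and use $r,r'\ge1/\epsilon$:
\[
\E\,e^{-\frac12(|M^\top u|^2+|Mv|^2)}\le(rr')^{-(N-1)/2}\,
e^{CN\epsilon-\frac N2(|A^\top\hat u|^2+|A\hat v|^2-w^2)} .
\]
Each radial integral is now at most $\int_0^\infty r^{-1/2}e^{-N\epsilon^2r/2}\dd r\le N$. For some $q\in N^{-1/2}\mathbb Z$ with $|q|\le C$ we have $w^2\le2qw-q^2+1/N$. The indicator of $|\hat u^\top V\hat v|\ge\delta$ is at most the sum of $\exp(N\theta\,\hat u^\top V\hat v-N\delta\sqrt\epsilon)$ over $\theta=\pm\sqrt\epsilon$. Hence
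\[
\E Z\le N^Ce^{N\eta^2+CN\epsilon-N\delta\sqrt\epsilon}\,
\max_{q,\theta}\;c_N^2\iint e^{-\frac N2Q_{q,\theta}(\hat u,\hat v)}\dd\hat u\,\dd\hat v ,
\]
where $Q_{q,\theta}$ is the quadratic form with matrix
\[
\begin{pmatrix}AA^\top+\eta^2+q^2/2&-qA-\theta V\\
-qA^\top-\theta V^\top&A^\top A+\eta^2+q^2/2\end{pmatrix}.
\]
Each singular value $a$ of $A$ gives two eigenvalues $a^2+\eta^2+q^2/2\pm qa\ge\eta^2$ of $Q_{q,0}$. Their product is $(a^2+\eta^2)^2+q^2\eta^2+q^4/4$. In particular $c\le Q_{q,\theta}\le C$. The $\theta$-derivative of $N^{-1}\log\det Q_{q,\theta}$ vanishes at $q=\theta=0$, and all second derivatives are bounded. Therefore
\[
N^{-1}\log\det Q_{q,\theta}-2\langle\log(A^\top A+\eta^2)\rangle
\ge cq^2-C|q\theta|-C\theta^2\ge-C'\epsilon .
\]
Now restrict the Gaussian integral for $(\det Q_{q,\theta})^{-1/2}$ to $r,r'\in[1,1+1/N]$. This shows that the spherical integral above, with its factor $c_N^2$, is at most $CN^2(\det Q_{q,\theta})^{-1/2}$. Thus
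\begin{equation}
\E Z\le N^Ce^{-NL_0+CN\epsilon-N\delta\sqrt\epsilon}. \label{Zup}
\end{equation}
Take $\delta=C_2\sqrt\epsilon$ with $C_2$ large. By eqs.(\ref{Zlow}), (\ref{Zup}) and Markov's inequality, the probability that eq.(\ref{psi}) holds and $\|P_\epsilon V\tilde P_\epsilon\|\ge3\delta$ is at most $e^{-N\epsilon}$. A union bound over $\epsilon=2^j\epsilon_0$ proves eq.(\ref{norm}).

We use this bound in a weighted form. Given $\epsilon\ge\epsilon_0$, split the singular values into the ranges $[0,\epsilon]$ and $(2^{j-1}\epsilon,2^j\epsilon]$, $j\ge1$. Let $V^{ij}$, $i,j\ge0$, be the corresponding blocks of $V$ between left and right singular vectors. There are $O(\log N)$ nonempty ranges, since $\|M\|\le C$ w.h.p. By eqs.(\ref{count}) and (\ref{norm}),
\begin{equation}
\|V^{ij}\|^2\le C2^{\max(i,j)}\epsilon,\qquad
\operatorname{rank}V^{ij}\le CN2^{\min(i,j)}\epsilon . \label{blocks}
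\end{equation}
Summing over the blocks, we find that $X=(MM^\top+\epsilon^2)^{-1/4}V(M^\top M+\epsilon^2)^{-1/4}$ satisfies
\begin{equation}
\|X\|\le C\epsilon^{-1/2}\log N,\qquad \|X\|_2^2\le CN\log^2N . \label{X}
\end{equation}

The mean square of the same matrix elements can be found to leading order. Put $K=\lfloor N^{1/10}\rfloor$. For a deterministic $\epsilon$ of order $K/N$, we claim that w.h.p.
\begin{equation}
f_\epsilon:=\epsilon^2\big\langle(MM^\top+\epsilon^2)^{-1}V(M^\top M+\epsilon^2)^{-1}V^\top\big\rangle
=\Gamma(V,V)+o(1). \label{var}
\end{equation}
Indeed, $Nf_\epsilon$ equals $\partial_\zeta\partial_{\bar\zeta}\psi_\epsilon(A+\zeta V)$ at $\zeta=0$. The polar decomposition of $\left(\begin{smallmatrix}-i\epsilon&M\\M^\top&-i\epsilon\end{smallmatrix}\right)$ gives a unitary matrix ${\cal U}$, independent of $\zeta$, with
\[
\psi_\epsilon(A+\zeta V)-\psi_\epsilon(A)=\log\Big|\det\Big[1+{\cal U}
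\begin{pmatrix}0&\zeta X\\ \bar\zeta X^\top&0\end{pmatrix}\Big]\Big| .
\]
Let $|\zeta|=r=N^{-1/2+1/50}$. By eq.(\ref{X}), $r\|X\|\to0$, and the terms of order three and higher in the expansion of the logarithm total $O(r^3\|X\|\|X\|_2^2)=o(Nr^2)$. So the average of the left side over $\zeta=\pm r,\pm ir$ is $Nr^2(f_\epsilon+o(1))$. By eqs.(\ref{conc}) and (\ref{Lder}), it is also $Nr^2(\Gamma(V,V)+o(1))+O(\log^2N)$. Since $Nr^2=N^{1/25}$, eq.(\ref{var}) follows. This is the step that requires eq.(\ref{mom}) for complex $A$.

We can now remove the large singular directions. Write $M=\sum_ks_ku_kv_k^\top$, with an independent uniform sign for each pair $(u_k,v_k)$, and put $\hat s_k=\eta Ns_k$. Let ${\cal G}$ be the $\sigma$-field generated by $(s_l,u_l,v_l)$, $l>K$. Collect these in a diagonal matrix $S_1$ and two frames $U_1,W_1$. Choose ${\cal G}$-measurable orthonormal $N\times K$ frames $U_0,W_0$ for their orthogonal complements. Then $(u_1,\dots,u_K)=U_0O$ and $(v_1,\dots,v_K)=W_0O'$, with $O,O'$ orthogonal. The matrices
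\begin{align*}
D(\zeta)&=S_1+N^{-1/2}U_1^\top V(\zeta)W_1,\qquad B_a=\eta\sqrt N\,U_0^\top V_aW_0,\\
B'(\zeta)&=-\eta\,U_0^\top V(\zeta)W_1\,D(\zeta)^{-1}\,U_1^\top V(\zeta)W_0
\end{align*}
are ${\cal G}$-measurable. Put $B(\zeta)=\sum_a\zeta_aB_a+B'(\zeta)$. The Schur complement formula gives
\begin{equation}
F_N=\pm s_1\cdots s_K\,\det D\cdot\Phi_N,\qquad
\Phi_N(\zeta)=\det\big[\delta_{kl}+\hat s_k^{-1}(O^\top B(\zeta)O')_{kl}\big]_{k,l\le K}.
\label{Phi}
\end{equation}

Let $K'=\lfloor\sqrt N\rfloor$. There is an event $\Omega\in{\cal G}$, of probability tending to one, on which
\begin{gather}
\hat s_l=(1+o(1))\frac{\pi l}2\quad(K<l\le K'),\qquad \hat s_l\ge cl\quad(l>K),\label{Om1}\\
\|U_0^\top AW_0\|\le C\sqrt{K/N},\qquad \|B_a\|\le C\sqrt K,\label{Om2}\\
\det D(\zeta)\ne0,\qquad \|B'(\zeta)\|\le C\log^4N\qquad(|\zeta|<\log N).\label{Om3}
\end{gather}
Here eq.(\ref{Om1}) follows from eq.(\ref{count}), and eq.(\ref{Om2}) from eq.(\ref{norm}) applied to $A$ and the $V_a$. For eq.(\ref{Om3}), use eq.(\ref{X}) with $\epsilon=K/N$. It gives
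\[
\|S_1^{-1/2}D(\zeta)S_1^{-1/2}-1\|\le C|\zeta|K^{-1/2}\log N\le1/2,
\]
and it bounds both $\|U_0^\top V(\zeta)W_1S_1^{-1/2}\|$ and $\|S_1^{-1/2}U_1^\top V(\zeta)W_0\|$ by $C|\zeta|\log N$. On $\Omega$, then, $F_N/\Phi_N$ is holomorphic and has no zeros. Off $\Omega$ we put $\Phi_N=1$.

The law of the small block is found by conditioning on ${\cal G}$. Conditioning on the distant eigenvalues is a familiar device for Hermitian matrices \cite{ersy}; here the distant vectors are frozen as well. With respect to Lebesgue and Haar measures, the singular values and vectors of $M$ have density proportional to
\[
\prod_{k<l}(s_l^2-s_k^2)\,\exp\Big(-\frac N2\sum_ks_k^2+N\sum_ks_k\,u_k^\top Av_k\Big).
\]
On $\Omega$, for all $s_1,\dots,s_K\le s_{K+1}$ and all $O,O'$, we have
\[
N\sum_{k\le K}s_k^2\le\frac{CK^3}{N},\quad
N\sum_{k\le K}s_k|u_k^\top Av_k|\le\frac{CK^{5/2}}{\sqrt N},\quad
\sum_{k\le K}\sum_{l>K'}\frac{s_k^2}{s_l^2}\le\frac{CK^3}{\sqrt N}.
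\]
All three bounds tend to zero. Hence, on $\Omega$, the conditional law of $((\hat s_k)_{k\le K},O,O')$ has density $1+o(1)$, uniformly, with respect to
\begin{equation}
\nu_y\otimes{\rm Haar}\otimes{\rm Haar},\qquad y=(\hat s_l)_{K<l\le K'} . \label{prod}
\end{equation}
Here $\nu_y$ is the law on $(0,\infty)^K$ with density proportional to $\prod_{k<l\le K'}(x_l^2-x_k^2)_+$, where $x_l=y_l$ for $l>K$.

The family $\nu_y$ does not involve $A$, and it increases with $y$. Indeed, the function $\chi(a,b)=(b^2-a^2)_+$ satisfies $\chi(a,b)\chi(a',b')\ge\chi(a,b')\chi(a',b)$ for $0\le a\le a'$ and $0\le b\le b'$. Holley's inequality therefore applies to $\nu_y$ and $\nu_{y'}$ whenever $y\le y'$. Also, $\nu_{ty}$ is the dilation of $\nu_y$ by $t$. By eq.(\ref{Om1}), $\nu_y$ lies stochastically between the dilations by $1\pm o(1)$ of the single law with $y_l=\pi l/2$. The same is true for $A=0$, where $\hat s_k=Ns_k(G)$. So the probability of any increasing event for $(\hat s_k)_{k\le K}$ lies, up to $o(1)$, between its probabilities for the vectors $(1\pm o(1))(Ns_k(G))_{k\le K}$. Applying this to upper orthants, and using \cite{rr} and eq.(\ref{sz}), we obtain for each fixed $p$
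\begin{equation}
(\hat s_k)_{k\le p}\to(b_k)_{k\le p}\ \text{ in law},\qquad
\lim_{\alpha\to0}\liminf_{N\to\infty}\Prob(\hat s_k\ge\alpha k\text{ for all }k\le K)=1 .
\label{edge}
\end{equation}

The rotation invariance in eq.(\ref{prod}) also converts eq.(\ref{var}) into
\begin{equation}
K^{-2}\Tr B_aB_b^\top\to\omega_a\cdot\omega_b\qquad\text{in probability}. \label{gram}
\end{equation}
By polarization it suffices to treat one matrix $V$, with $B=\eta\sqrt NU_0^\top VW_0$. Fix a large $\ell$, and put $\epsilon=K/(\ell\eta N)$ and $\kappa_k=(\eta N)^{-1}\epsilon/(s_k^2+\epsilon^2)$. Then
\[
f_\epsilon=\eta^2N\sum_{k,l}(u_k^\top Vv_l)^2\kappa_k\kappa_l .
\]
By eq.(\ref{blocks}), the block $(i,j)$ contributes at most $C2^{-i-j}$. The terms with $\max(k,l)>K$ therefore total $O(1/\ell)$. By eq.(\ref{count}), $\sum_{k\le K}\kappa_k=(2/\pi)\arctan(\pi\ell/2)+o(1)$. Thus w.h.p.
\[
f':=\frac{\sum_{k,l\le K}(O^\top BO')_{kl}^2\,\kappa_k\kappa_l}{\big(\sum_{k\le K}\kappa_k\big)^2}
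=\Gamma(V,V)+O(1/\ell)+o(1).
\]
On $\Omega$ the weights $\kappa_k$, $k\le K$, are comparable to each other up to a factor depending on $\ell$. So $f'$ is bounded there uniformly in $N$, by eq.(\ref{Om2}). By eq.(\ref{prod}), $\E[f'|{\cal G}]=(1+o(1))K^{-2}\Tr BB^\top$ on $\Omega$. Bounded convergence and Jensen's inequality now give
\[
\limsup_N\E\,{\bf 1}_\Omega\big|K^{-2}\Tr BB^\top-\Gamma(V,V)\big|\le C/\ell .
\]
Since $\ell$ is arbitrary, eq.(\ref{gram}) follows.

It remains to take the limit in eq.(\ref{Phi}), and we may do so under the product law (\ref{prod}). Let $\Phi_N^{(p)}$ be the same determinant restricted to $k,l\le p$. The first $p$ columns of $O$ have the law of $\Theta(\Theta^\top\Theta)^{-1/2}$, where $\Theta$ is a $K\times p$ standard Gaussian matrix, and $\Theta^\top\Theta/K\to1$. Represent $O'$ in the same way by $\Theta'$. Given $\Theta'$, the entries $K^{-1}(\Theta^\top B_a\Theta')_{kl}$ are centered and jointly Gaussian, with covariances
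\[
\delta_{kk'}K^{-2}(\Theta'^\top B_a^\top B_b\Theta')_{ll'} .
\]
These have mean $\delta_{kk'}\delta_{ll'}K^{-2}\Tr B_aB_b^\top$ and, by eq.(\ref{Om2}), variance $O(1/K)$. An entry of $O^\top B'(\zeta)O'$ has second moment at most $\|B'(\zeta)\|^2/K\to0$. For holomorphic functions, a second-moment bound on a ball controls the supremum on a smaller ball, by the mean value inequality. So these entries tend to zero uniformly on compact sets. All this holds conditionally on ${\cal G}$ and $\hat s$. By eqs.(\ref{edge}) and (\ref{gram}), $\Phi_N^{(p)}$ converges in law to the $p$th determinant of eq.(\ref{F}), evaluated at $\sum_a\zeta_a\omega_a$.

To remove the truncation, expand in principal minors:
\[
\Phi_N(\zeta)=\sum_{{\cal I}\subset\{1,\dots,K\}}\det(O^\top B(\zeta)O')_{\cal II}\prod_{k\in{\cal I}}\hat s_k^{-1}.
\]
The terms are orthogonal, because the signs of the columns of $O$ are independent. The moduli of all $\binom Kn^2$ minors of order $n$ have the same law, and their squares sum to $e_n(B^*B)\le\binom Kn\|B\|^{2n}$, with $B=B(\zeta)$. Each minor thus has second moment at most $\|B\|^{2n}/\binom Kn\le n!\,a^n$. Here $a=e\|B\|^2/K$ is bounded on $\Omega$ when $\zeta$ lies in a fixed ball. Suppose that $\hat s_k\ge\alpha k$ for all $k\le K$. Using $n!=\int_0^\infty e^{-t}t^n\dd t$ and $\prod_k(1+x^2/k^2)\le e^{\pi x}$ for $x\ge0$, we obtain
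\begin{equation}
\E_{O,O'}\big|\Phi_N-\Phi_N^{(p)}\big|^2
\le\frac{a}{\alpha^2p}\int_0^\infty t\,e^{-t+\pi\sqrt{at}/\alpha}\,\dd t . \label{tail}
\end{equation}
This tends to zero as $p\to\infty$, uniformly in $N$. The same calculation applies to eq.(\ref{F}), given $b$, with $a=|\zeta|^2$ and $\alpha=\inf_kb_k/k$. This infimum is almost surely positive by eq.(\ref{sz}), so ${\cal F}_m$ exists. Together with eq.(\ref{edge}) and the mean value inequality, eq.(\ref{tail}) proves the convergence of $\Phi_N$ in Theorem 2.

We turn to the properties of the limit. They follow from the symmetries of $\varphi(\zeta)=\E\log|{\cal F}_m(\zeta)|$. Put $\alpha_2=\inf_{k\ge2}b_k/k$. The calculation just made and Jensen's inequality give, on any fixed ball and with $C$ depending on its radius,
\[
\E\big[\sup\log^+|{\cal F}_m|\;\big|\;b\big]\le C+\log(1+b_1^{-2})+C\alpha_2^{-2}.
\]
The right side is integrable, because eq.(\ref{sz}) gives $\Prob(b_1<\alpha)\le C\alpha$ and $\Prob(\alpha_2<\alpha)\le C\alpha^4$. Since ${\cal F}_m(0)=1$, the function $\varphi$ is plurisubharmonic, with $\varphi(0)=0$. By eq.(\ref{F}) it is invariant under complex conjugation and under real orthogonal transformations of $\zeta$.

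The convergence just proved supplies a further symmetry. Let the $V_a$ be distinct powers of the cyclic shift matrix, and take first $A=0$ and then $A=N^{-1/2}V(x)$, with $x\in\mathbb R^m$. In both cases $\Gamma(V_a,V_b)\to\delta_{ab}$, and the two functions $F_N$ are translates of each other. Locally uniform convergence of holomorphic functions to a nonzero limit implies $L^1_{\rm loc}$ convergence of their log-moduli. So the law of $\partial_a\bar\partial_b\log|{\cal F}_m|$ is invariant under real translations, and $\partial_a\bar\partial_b\varphi$ is invariant too.

Write $\zeta=x+iy$. It follows that each $\partial\varphi/\partial x_a$ is pluriharmonic, and so equals ${\rm Re}\,f_a$ for an entire $f_a$. By the conjugation symmetry we can choose $f_a$ real on $\mathbb R^m$. Then $\partial_bf_a=\partial_af_b$ on $\mathbb R^m$, and hence everywhere. Thus $f_a=\partial_af$ for an entire $f$ with $f(0)=0$. The plurisubharmonic function $\varphi-{\rm Re}\,f$ does not depend on $x$ and vanishes at $0$, so it is a finite convex function of $y$. Since $f=\varphi$ on $\mathbb R^m$, the function $f$ is invariant under real orthogonal transformations. We conclude that
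\begin{equation}
\varphi(x+iy)={\rm Re}\,f(x+iy)+h(|y|) \label{pot}
\end{equation}
with $h$ finite and convex. In particular ${\cal F}_m(\zeta)\ne0$ almost surely, for each fixed $\zeta$. Hurwitz's theorem now gives the convergence of the zeros on fixed lines, and Theorem 2 is proved.

For Theorem 1, take $V_1=-I/\sigma$ and $V_2=V-dI$. Their Gram matrix is ${\rm diag}(1,\Lambda_N)$, and
\[
F_N(\lambda,i)=\det\big(H-z_0-N^{-1/2}(id+\lambda/\sigma)\big).
\]
So the rescaled eigenvalues converge to $\Xi_\Lambda$. The case $A=V=0$ identifies $\Xi_0$ with the real Ginibre process. By eq.(\ref{pot}), the mean density of $\Xi_\Lambda$ at a point with imaginary part $y$ is
\[
\frac1{2\pi}\Delta_\lambda\varphi(\lambda,i\sqrt\Lambda)
=\frac1{2\pi}\frac{\partial^2}{\partial y^2}\,h\big(\sqrt{y^2+\Lambda}\big).
\]
For $\Lambda=0$ this must equal eq.(\ref{rho0}). Integrating over $[-r,r]$ gives
\[
\frac{h'(r)}{2\pi}=\frac r\pi+\frac{e^{2r^2}\erfc(\sqrt2\,r)}{2\sqrt{2\pi}},\qquad r>0,
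\]
and eq.(\ref{rho}) follows. Finally,
\[
\rho_\Lambda(0)=\frac1\pi+\frac{e^{2\Lambda}\erfc\sqrt{2\Lambda}}{2\sqrt{2\pi\Lambda}}
\]
is strictly decreasing in $\Lambda>0$, and only $\Xi_0$ has points on the real axis. The laws are therefore distinct, which completes the proof of Theorem 1.

We now apply the theorems to the ensembles of \cite{sh}. There the real and imaginary parts of $H$ are independent centered Gaussian matrices, and the entry $(k,l)$ is correlated only with the entry $(l,k)$. Suppose that the covariance operator of ${\rm Re}\,H$ lies between $1/N$ and $C/N$; the lower constant only fixes the units. Suppose also that the covariance operator of ${\rm Im}\,H$ is at most $C/N^2$. Then $H$ has the form (\ref{H}) with Gaussian $A_0$ and $V$. The standard net argument bounds their norms w.h.p., so only the bulk condition in eq.(\ref{hyp}) must be assumed. Given $A$, the linear and quadratic expressions in $V$ in eqs.(\ref{Gam}) and (\ref{Lam}) have variance $O(N^{-2})$, and the linear ones are centered. The correlations between transposed entries contribute at most $CN^{-2}\|R\|_2\|\tilde R\|_2=O(1/N)$ to the mean. Hence, in probability,
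\begin{equation}
\Lambda_N=\eta^2\sum_{k,l}R_{kk}\,\tilde R_{ll}\,\E({\rm Im}\,H_{kl})^2+o(1). \label{prof}
\end{equation}
On the set where eq.(\ref{hyp}) holds, the main term is bounded and Lipschitz in $A$ for the norm $N^{-1/2}\|\cdot\|_2$. By Gaussian concentration it is within $o(1)$ of a deterministic sequence. Theorem 1 applies along every subsequence on which this sequence converges.

The weights in eq.(\ref{prof}) cannot be dropped. Let $N$ be even and $z_0=0$. Let $A$ have independent centered Gaussian entries of variance $1/N$ in its upper left block of size $N/2$, and zeros elsewhere. The bulk condition holds with $c_0^2=1/2$. The diagonal entries of $R$ and $\tilde R$ equal $\eta^{-2}$ on the lower half, and average to $2-\eta^{-2}$ on the upper half. Give ${\rm Im}\,H$ independent entries of variance $N^{-2}$ in one of the two diagonal blocks, and $N^{-3}$ elsewhere. By eq.(\ref{prof}), the two choices of block give parameters that differ asymptotically by $1-\eta^2=\langle AA^\top R\rangle\ge c$. Their local statistics therefore differ. The quantity $Y-Y_0$ of \cite{sh}, an unweighted sum over the entries, is the same for both.

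Theorem 2 also gives the correlations along a diffusion. Let $X_1(t),X_2(t)$ be independent real matrix Brownian motions, independent of $(A_0,G)$, whose covariance operators at time one are at most $C/N$. Assume eq.(\ref{hyp}) for $A$, and suppose that $\Gamma(X_j(1),X_j(1))\to\Lambda_j$ in probability. Consider
\[
H(t)=A_0+G+N^{-1/2}\big(X_1(t)+iX_2(t)\big)
\]
at finitely many times. Take for the $V_a$ the matrix $-I/\sigma$ and the increments of $X_1$ and $X_2$. By the variance bounds used for eq.(\ref{prof}), their Gram matrix is asymptotically diagonal, and an increment of $X_j$ over a time $t$ has limiting squared length $\Lambda_jt$. So the spectra, rescaled by $\sigma\sqrt N$ about $z_0$, converge jointly to the zeros in $\lambda$ of eq.(\ref{F}) with $\sum_a\zeta_ag_a$ replaced by
\[
\lambda g+g'(\Lambda_1t)+ig''(\Lambda_2t).
\]
Here $g$ is a standard Gaussian array, and $g',g''$ are independent arrays of standard Brownian motions. For a real diffusion, $X_2=0$, the system enters the joint law only through the rescaled time $\Lambda_1t$.

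The proof shows why so little of the ensemble survives. The small singular values feel only their mutual repulsion, which comes from the Jacobian and is the same for every $A$. The corresponding vectors can be rotated almost freely, so a bounded perturbation acts on them as a Gaussian array, described by its variance alone. The particle system behind the limit is thus a one-dimensional logarithmic gas of Calogero--Sutherland type, formed by the singular values. The two-dimensional Hamiltonian of \cite{sh} is not needed.

In summary, near a real bulk point the ensembles (\ref{H}) have exactly a one-parameter family of local limits, and their joint limits depend only on a Gram matrix. The convergence proved is convergence in law of point processes, not pointwise convergence of correlation functions. As $\Lambda\to\infty$ the density (\ref{rho}) tends to the complex Ginibre value $1/\pi$; we have not proved the corresponding statement for the whole process. Points away from the real axis, spectral edges and matrices without a Ginibre component are not treated here.

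\end{document}
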